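# Curvature-Induced Noise Reverses Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Hamiltonian Gradient Descent (SHGD) solves minimax problems by running SGD on $\mathcal H=\frac12\|\nabla f\|^2$, so its noise is multiplied by the Hessian of the game. Compagnoni et al. (2024) found that on quadratic games its asymptotic covariance is nevertheless independent of the curvature. Their error bound for general games is larger by a factor of order $\mathcal L_{\mathcal T}/\mu^2$, the condition number of $\mathcal H$. We prove that this factor is necessary, for the algorithm and for its SDE, even on strongly convex-strongly concave games in the plane with bounded condition number and additive isotropic noise. No monotone stepsize scheduler removes it, and for the SDE no scheduler does. The cause is that curvature-induced noise can reverse the mean drift. Without a bound on $\nabla^2\mathcal H$, convergence itself fails. On one smooth game the SDE diverges exponentially for every constant stepsize and every noise level, and on a twice differentiable game SHGD with Robbins–Monro stepsizes stays away from the solution forever with high probability.

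## 1 INTRODUCTION

Minimax optimization asks for a saddle point of
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y).$$
Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Stochastic Gradient Descent-Ascent (SGDA) and Stochastic Extragradient (SEG) follow noisy evaluations of $F$. SHGD (Balduzzi et al., 2018; Loizou et al., 2020) instead minimizes the Hamiltonian $\mathcal H=\frac12\|F\|^2$, using the gradient of $\frac12F_{\gamma^1}^\top F_{\gamma^2}$ for two mini-batches $\gamma^1,\gamma^2$. If the gradient noise is additive, its update is
$$z_{k+1}=z_k-\eta_k\,\nabla^2f(z_k)\big(\nabla f(z_k)+\sigma\xi_k\big),\tag{1}$$
where $\sigma\xi_k$ is the average of the two noise vectors. Compagnoni et al. (2024, Corollary 3.7) model (1) by a stochastic differential equation (SDE). With one unit of time per iteration, it reads
$$dZ_t=-\eta_t\,\nabla^2f(Z_t)\big(\nabla f(Z_t)\,dt+\sigma\,dW_t\big).\tag{2}$$
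They call its diffusion term *curvature-induced noise*.

Let $\mu$ bound the singular values of $\nabla^2f$ from below, let $\mathcal L_{\mathcal T}$ bound $\|\nabla^2\mathcal H\|$, and let $\mathcal L_{\mathcal V}=\sigma^2\sup\|\nabla^2f\|_F^2$, which bounds the variance of the Hamiltonian gradient. For a constant stepsize $\eta$, their Theorem 5.2 and Corollary 4.2 give
$$\lim_{t\to\infty}\mathbb E\mathcal H(Z_t)=\frac{\eta\mathcal L_{\mathcal V}}4\ \ \text{(quadratic games)},\qquad \limsup_{t\to\infty}\mathbb E\mathcal H(Z_t)\le\frac{\eta\mathcal L_{\mathcal V}}2\cdot\frac{\mathcal L_{\mathcal T}}{\mu^2}\ \ \text{(general games)}.\tag{3}$$
The extra factor $\Lambda:=\mathcal L_{\mathcal T}/\mu^2$ involves third derivatives of $f$ and can be arbitrarily large on well-conditioned games. One might suspect that it comes from the proof, since it is absent for decoupled players and for constant isotropic noise on $\nabla\mathcal H$ (Section 5). We show that it cannot be improved.

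**Contributions.** All our examples are strongly convex-strongly concave with condition number at most $1000$.

- We show that the bound on $\nabla^2\mathcal H$ cannot be dropped:
  1. **Divergence.** On a single smooth game, the SDE (2) diverges almost surely for every $\eta,\sigma>0$ (Theorem 3.4);
  2. **Non-convergence.** On a twice differentiable game, SHGD itself fails with Robbins–Monro stepsizes (Theorem 3.5).
- We determine its cost up to absolute constants:
  1. **Constant stepsizes.** The general bound in (3) is attained by the SDE and by SHGD (Theorem 4.1);
  2. **Schedulers.** After $K$ steps the error is $\Omega(d\sigma^2\Lambda/K)$, which matches the standard upper bound. SGDA achieves $\mathcal O(d\sigma^2/K)$ on the same games (Theorem 4.2).

## 2 RELATED WORKS

**Hamiltonian Methods.** Abernethy et al. (2021) and Loizou et al. (2020) analyze Hamiltonian descent on nonlinear games through the Polyak–Łojasiewicz (PL) inequality for $\mathcal H$, following Karimi et al. (2016). Like (3), their guarantees use the smoothness of $\mathcal H$. We know of no lower bound for the resulting noise term. With exact gradients, Su et al. (2026) avoid this assumption by descending a different merit function. Their Example 2.8 adds a fast cosine to $xy$ to separate conditioning from Hessian regularity. Our games have the same shape, with an asymmetric profile.

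**Lower Bounds under the PL Inequality.** Ou and Wang (2026) prove that the condition number multiplies the stochastic complexity of general PL minimization. Their instances have growing dimension and an oracle designed to hide coordinates, so they do not apply to (1). They also show that in dimension at most three a search method removes this factor, up to logarithms. Since SHGD is SGD on $\mathcal H$, Theorem 4.2 shows that SGD pays the factor already in dimension two.

**Noise-Induced Instability.** Noise can destabilize planar systems (Scheutzow, 1993), extragradient (Chavdarova et al., 2019) and SGD (Ziyin et al., 2022). Subgradient methods can fail on irregular Lipschitz functions even without noise (Daniilidis and Drusvyatskiy, 2020). Our mechanism comes from statistical physics: a diffusion accumulates where its noise is weak (Büttiker, 1987; Landauer, 1988), and anisotropic temperatures can drive a particle against an applied force (Eichhorn and Reimann, 2005). The constraint here is that one convex-concave function must generate both the force and the noise. Our proofs use periodic correctors (Bensoussan et al., 1978) and perturbed test functions (Kushner, 1984).

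## 3 RESULTS & INSIGHTS: THE REVERSAL

The main text gives the statements and the ideas. Complete proofs are in the appendix.

**Assumption 3.1.** The $\xi_k$ are i.i.d. and centered, have identity covariance, and satisfy $\mathbb E\langle\xi_k,e\rangle^4\le3$ for all unit vectors $e$. Stepsizes are deterministic and nonnegative.

This covers Gaussian noise, finite sums with random-sign noise, and their normalized mini-batch averages. The two mini-batches may be equal or independent.

**Definition 3.2.** A twice differentiable game is *$(\mu,L)$-regular* if $\nabla f(0)=0$ and, everywhere,
$$\nabla^2_{xx}f\succeq\mu I,\qquad\nabla^2_{yy}f\preceq-\mu I,\qquad\|\nabla^2f\|\le L.$$
It is *smooth* if it is $C^\infty$ and all its derivatives grow polynomially. The class $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$ consists of the smooth $(\mu,1000\mu)$-regular games on $\mathbb R^d\times\mathbb R^d$ with $\|\nabla^2\mathcal H\|\le\mathcal L_{\mathcal T}$.

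For a regular game, $F$ is $\mu$-strongly monotone. Hence the singular values of $\nabla^2f$ lie in $[\mu,L]$, and
$$\tfrac{\mu^2}2\|z\|^2\le\mathcal H(z)\le\tfrac{L^2}2\|z\|^2,\qquad\|\nabla\mathcal H\|^2\ge2\mu^2\mathcal H.\tag{4}$$
Smooth regular games satisfy Assumption 3.1 of Compagnoni et al. (2024). On them, (2) has a unique global solution, and for constant $\eta$ and $\sigma=0$ it converges exponentially.

### 3.1 The Mechanism

For $d=1$ we use the rotated coordinates $u=(4x-y)/\sqrt{17}$ and $v=(x+4y)/\sqrt{17}$, and write $z=(u,v)$. Given a $1$-periodic profile $a$, define
$$\mathbf A(t)=\begin{bmatrix}t&1\\1&-1\end{bmatrix},\qquad a_0=\int_0^1a,\qquad\bar a=\frac{\int_0^1a/(1+a^2)}{\int_0^11/(1+a^2)},$$
and set $\mathbf A_0=\mathbf A(a_0)$ and $\mathbf B=-\mathbf A(\bar a)\mathbf A_0$. Let $\psi$ be periodic with $\psi''=a-a_0$. Our examples are modifications of
$$f_\epsilon(z)=\tfrac12z^\top\mathbf A_0z+\epsilon^2\psi(u/\epsilon),\qquad\nabla f_\epsilon=\mathbf A_0z+\mathcal O(\epsilon),\qquad\nabla^2f_\epsilon=\mathbf A\big(a(u/\epsilon)\big).\tag{5}$$

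The following heuristic guides the proofs.

> 1. For small $\epsilon$, the gradient depends only on the plain average $a_0$ of the curvature;
> 2. The variance of the noise on $u$ is proportional to $1+a^2$, so the iterates linger where $|a|$ is small. The Hessian along the trajectory therefore averages to $\mathbf A(\bar a)$;
> 3. The mean drift is $\eta\mathbf Bz$ rather than $-\eta\mathbf A_0^2z$. It can point away from the solution.

**Lemma 3.3.** There is a smooth $1$-periodic $a:\mathbb R\to[-0.4,23]$, a quadratic form $Q(z)\ge\|z\|^2$ and a number $\beta>3/2$ such that
$$\nabla Q(z)^\top\mathbf Bz=\beta Q(z).$$
Moreover, suppose that $\nabla f(0)=0$ and that at each point $\nabla^2f$ is within $1/100$ of some $\mathbf A(t)$ with $t\in[-0.4,23]$. Then $f$ is $(1/40,25)$-regular.

*Proof.* Take the step function equal to $-0.4$ on one third of the period and to $23$ on the rest. It has $a_0=15.2$ and $\bar a=-661/2218$. A fine enough mollification keeps the range and $a_0$, and has $\bar a\in(-0.3,-0.297)$. Then
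$$\beta:=\operatorname{Tr}\mathbf B=-a_0\bar a-3\in(1.5,1.6),\qquad\det\mathbf B=(1+a_0)(1+\bar a)>11>\beta^2/4.$$
Thus $\mathbf B$ has non-real eigenvalues, and $T\mathbf BT^{-1}-\frac\beta2I$ is skew-symmetric for some real invertible $T$. Let $Q$ be a large multiple of $\|Tz\|^2$.

In the coordinates $(x,y)$, the diagonal entries of $\mathbf A(t)$ are $(16t+7)/17>0.035$ and $(t-24)/17<-0.05$. Also $\|\mathbf A(t)\|\le24$. This gives the second claim. ∎

### 3.2 SHGD SDE

We consider the schedulers
$$\eta_t=\eta(1+\eta t)^{-\alpha},\qquad\alpha\in[0,1],\qquad S_t=\int_0^t\eta_r\,dr.\tag{6}$$
On bilinear games, $\alpha\in\{1/2,1\}$ gives convergence (Compagnoni et al., 2024, Proposition 4.5).

**Theorem 3.4 (Divergence).** There is a smooth $(1/40,25)$-regular game on $\mathbb R\times\mathbb R$ with the following property. For all $\eta,\sigma>0$ there is a constant $C_{\eta,\sigma}$ such that, for every scheduler (6), the solution of (2) satisfies
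$$\mathbb P\big(\|Z_t\|^2\ge e^{S_t}\text{ for all }t\ge0\big)\ge1-\frac{C_{\eta,\sigma}}{1+\|Z_0\|^2}.$$
If $\alpha=0$, then from every starting point $\liminf_{t\to\infty}\frac1t\log\|Z_t\|\ge\eta/2$ almost surely.

The period in (5) is made to shrink as $\|z\|$ grows, so that any amount of noise reverses the drift far from the solution. See Appendix B.

### 3.3 SHGD

The discrete algorithm feels the reversal when its steps are shorter than the period. Nested rings with shrinking periods provide one barrier for each range of stepsizes.

**Theorem 3.5 (Non-Convergence).** For every $\sigma>0$ there are an ellipse centered at the solution and a $(1/40,25)$-regular game on $\mathbb R\times\mathbb R$, which is $C^\infty$ off this curve, such that:

1. Outside the ellipse, $\mathcal H\ge c\sigma^2$ for an absolute constant $c>0$;
2. Fix $\alpha\in(1/2,1]$ and $z_0$ outside the ellipse, and run (1) with $\eta_k=\eta(1+\eta k)^{-\alpha}$. The probability that all iterates stay outside tends to $1$ as $\eta\to0$.

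These stepsizes satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. The iterates remain in a region where $\mathcal H$ is $C^\infty$, satisfies the PL inequality, and is queried through unbiased gradients with bounded variance. See Appendix D.

## 4 LOWER BOUNDS

We now restore the bound on $\nabla^2\mathcal H$. In this section, $c>0$ and $\Lambda_0$ are absolute constants. The parameters $d\ge1$ and $\mu,\sigma>0$ are arbitrary, and $\Lambda=\mathcal L_{\mathcal T}/\mu^2\ge\Lambda_0$. On $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$ we have $\mathcal L_{\mathcal V}=\Theta(d\mu^2\sigma^2)$, so the general bound in (3) is $\Theta(d\sigma^2\eta\mathcal L_{\mathcal T})$.

### 4.1 Constant Stepsizes

**Theorem 4.1.** For every $0<\eta\le1/\mathcal L_{\mathcal T}$ there is a game in $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$ on which SHGD, from every starting point, satisfies
$$\liminf_{k\to\infty}\ \mathbb P\big(\mathcal H(z_k)\ge c\,d\sigma^2\eta\mathcal L_{\mathcal T}\big)\ge c.$$
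The same holds for the SDE (2), for every $\eta>0$.

Thus (3) is sharp in $\eta$, $\mathcal L_{\mathcal V}$, $\mathcal L_{\mathcal T}$ and $\mu$ simultaneously. Taking $\mathcal L_{\mathcal T}=1/\eta$ also shows that, over all smooth $(\mu,1000\mu)$-regular games, the worst-case asymptotic error of SHGD remains $\Omega(d\sigma^2)$ as $\eta\to0$.

### 4.2 Schedulers

We first recall the standard upper bound. For $\eta_k\le1/\mathcal L_{\mathcal T}$, smoothness of $\mathcal H$ and (4) give
$$\mathbb E\mathcal H(z_{k+1})\le(1-\eta_k\mu^2)\,\mathbb E\mathcal H(z_k)+\tfrac12\eta_k^2\mathcal L_{\mathcal T}\mathcal L_{\mathcal V}.$$
Put $n=k+2\Lambda$ and $\eta_k=2/(\mu^2n)$, multiply by $n(n-1)$, and sum. This yields
$$\mathbb E\mathcal H(z_K)\le\frac{4\Lambda^2\mathcal H(z_0)}{K^2}+\mathcal O\Big(\frac{d\sigma^2\Lambda}K\Big).\tag{7}$$

**Theorem 4.2.** For every $K\ge1$ there is one game in $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$ such that the following holds from every starting point with $x_i^2+y_i^2\ge\sigma^2\Lambda/(\mu^2K)$ for all $i$.

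1. For **every** bounded piecewise continuous scheduler, the SDE (2) satisfies
$$\mathbb P\big(\mathcal H(Z_K)\ge c\,d\sigma^2\Lambda/K\big)\ge c.$$
2. If $K\ge\Lambda^3$, the same bound holds for the SHGD iterate $z_K$, for every stepsize sequence that splits into at most $\Lambda$ monotone blocks of consecutive terms.

The second part covers polynomial, step and cosine decay, with warm-up and restarts, and places no upper bound on the stepsizes. Both theorems use the game (5), cut off outside a ball, with $\epsilon$ of order $1/\Lambda$. See Appendix E.

## 5 COMPARISONS

The factor $\Lambda$ disappears when any ingredient of the construction is removed.

**Proposition 5.1.** Let $f$ be smooth and $(\mu,L)$-regular, with no bound on $\nabla^2\mathcal H$, and let $\eta$ be constant.

1. **SGDA and SEG.** Let $|\rho|\le\mu/(2L^2)$, and let $\mathbf M$ be $I$ or $I-\rho\nabla F$. The SDE $dZ=-\eta[(I-\rho\nabla F)F\,dt+\sigma\mathbf M\,dW]$ satisfies $\limsup\mathbb E\|Z_t\|^2\le9d\eta\sigma^2/(2\mu)$.
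2. **Isotropic noise.** The SDE $dZ=-\eta(\nabla\mathcal H\,dt+L\sigma\,dW)$ has an invariant law with $\mathbb E\mathcal H\le d\eta\sigma^2L^2\log(2L^2/\mu^2)$.
3. **No interaction.** If $f=g_1(x)-g_2(y)$, then (2) satisfies $\limsup\mathbb E\mathcal H(Z_t)\le d\eta\sigma^2L^4/(2\mu^2)$.
4. **Small condition number.** If $L^2<2\mu^2$, then (2) satisfies $\limsup\mathbb E\|Z_t\|^2\le d\eta\sigma^2L^2/(2\mu^2-L^2)$.

**SEG vs SHGD: Insights**

> 1. On regular games with small $|\rho|$, the constant $\mathcal L_{\mathcal T}$ can be removed from the guarantee for the SEG SDE. It cannot be removed for SHGD;
> 2. SGDA obeys $\mathbb E\|z_{k+1}\|^2\le(1-\eta_k\mu)\mathbb E\|z_k\|^2+2d\eta_k^2\sigma^2$ for $\eta_k\le\mu/L^2$. Summing as in (7) gives a noise term $\mathcal O(d\sigma^2/K)$ on $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$, smaller than that of SHGD by a factor of order $\Lambda$;
> 3. The noise covariance in item 2 dominates that of (2) at every point. For large $\Lambda$, **adding** noise therefore **lowers** the asymptotic error on our examples.

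## 6 CONCLUSIONS

The bound of Compagnoni et al. (2024) for SHGD under bounded variance is optimal up to an absolute constant, and its hypothesis on $\nabla^2\mathcal H$ cannot be dropped. The curvature-independent covariance found on quadratic games does not extend to nonlinear ones, because the noise changes which Hessians the algorithm sees.

**Outlook.** For the SDE, the smallest condition number that permits divergence lies between $\sqrt2$ and $1000$. Its value is open. So is the sharp dependence of the error on $L/\mu$ when the noise is measured by $\sigma$ instead of $\mathcal L_{\mathcal V}$.

**Limitations.** Our bounds concern the last iterate with deterministic stepsizes, and do not cover averaging, momentum or adaptive methods. The examples have rapidly varying Hessians, and the constants are not optimized. We prove divergence to infinity only for the SDE. In Theorem 3.5 the Hessian is discontinuous on the ellipse. In discrete time, Theorem 4.2 leaves short horizons and rapidly oscillating schedules open.

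# APPENDIX

## A NOTATION AND TOOLS

The constants $c$, $C$ and those in $\mathcal O(\cdot)$ are absolute unless a dependence is indicated. We fix $a,Q,\beta$ from Lemma 3.3. After translating $a$ and adding a constant to $\psi$, we have $\psi(0)=\psi'(0)=0$. We write $A=\nabla^2f(z)$.

**The corrector.** By the definition of $\bar a$, the function $(a-\bar a)/(1+a^2)$ has mean zero. Hence there is a smooth periodic $\chi$ with
$$\tfrac12(1+a^2)\chi''=a-\bar a.\tag{8}$$
Note that $1+a^2=(\mathbf A(a)^2)_{11}$. For a test function $V$, set
$$G=\nabla V^\top\mathbf Bz,\qquad h=\partial_uV\cdot(\mathbf A_0z)_1.$$
Since $\mathbf A(a)=\mathbf A(\bar a)+(a-\bar a)e_1e_1^\top$,
$$-\nabla V^\top\mathbf A(a)\mathbf A_0z=G-(a-\bar a)h.\tag{9}$$
In each proof, a small correction to $V$ cancels the last term.

**Scaling.** Let $g$ be a $(1/40,25)$-regular planar game, let $R>0$, and write $z^i=(x_i,y_i)$. Then
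$$f(z)=40\mu R^2\sum_{i=1}^dg(z^i/R)\tag{10}$$
is $(\mu,1000\mu)$-regular, and $\sup\|\nabla^2\mathcal H_f\|=1600\mu^2\sup\|\nabla^2\mathcal H_g\|$. Under (1) or (2), each $z^i/R$ follows the same dynamics on $g$ with parameters
$$\hat\eta=1600\mu^2\eta,\qquad\hat\sigma=\sigma/(40\mu R).\tag{11}$$

## B DIVERGENCE OF THE SDE

*Proof of Theorem 3.4.* **The game.** For $\delta\in(0,1)$, let
$$\Theta=\delta^{-1}u(1+u^4+\delta^4v^4),\qquad\omega=\partial_u\Theta=\delta^{-1}(1+5u^4+\delta^4v^4).$$
Young's inequality gives $|\partial_v\Theta|\le3\delta\omega$. Each entry of $\nabla^2\Theta$, $\nabla\omega$ and $\nabla^2\omega$ is $\delta^{-1}$ times a polynomial of degree at most $3$ in $(u,\delta v)$ with bounded coefficients, so it is $\mathcal O(\omega)$. Also $1/\omega\le\delta$.

Let $\phi$ be a fixed smooth periodic function, and let $q$ be a fixed function that is bounded together with its first two derivatives. The product rule gives
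$$\nabla\frac{\phi(\Theta)q}{\omega^2}=\mathcal O(1/\omega),\qquad\nabla^2\frac{\phi(\Theta)q}{\omega^2}=\phi''(\Theta)\,q\,e_1e_1^\top+\mathcal O(\delta).\tag{12}$$
Define $f=\frac12z^\top\mathbf A_0z+\psi(\Theta)/\omega^2$. This game is smooth, $\nabla f(0)=0$, and by (12),
$$\nabla f=\mathbf A_0z+\mathcal O(\delta),\qquad A=\mathbf A(a(\Theta))+\mathcal O(\delta).$$
For small $\delta$ it is $(1/40,25)$-regular by Lemma 3.3.

**The test function.** Let $V=\log(1+Q)$. Its derivatives of order $j=1,2,3$ are $\mathcal O((1+\|z\|)^{-j})$, so $h$ is bounded together with its first two derivatives. Set
$$Y=\frac{\chi(\Theta)h}{\omega^2},\qquad U(t,z)=V+\frac Y{\eta_t\sigma^2},\qquad\ell=\frac{1+\|z\|}{\eta_t\sigma^2\omega}.$$
By Itô's formula, the drift of $U(t,Z_t)$ divided by $\eta_t$ equals
$$-\nabla V^\top\nabla\mathcal H+\tfrac12\operatorname{Tr}(A^2\nabla^2Y)+\tfrac{\eta_t\sigma^2}2\operatorname{Tr}(A^2\nabla^2V)+\frac{Y\,\partial_t(1/\eta_t)-\nabla Y^\top\nabla\mathcal H}{\eta_t\sigma^2}.$$
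By (9), the first term is $\beta Q/(1+Q)-(a-\bar a)h+\mathcal O(\delta)$. By (8) and (12), the second is $(a-\bar a)h+\mathcal O(\delta)$. The third is $\mathcal O(\eta\sigma^2(1+\|z\|)^{-2})$. The fourth is $\mathcal O(\ell)$, because $|\partial_t(1/\eta_t)|\le1$. We also have
$$|U-V|\le C\ell,\qquad\|\nabla U\|\le C(1+\ell)/(1+\|z\|).$$
Fix $\delta$ so that the $\mathcal O(\delta)$ terms total at most $0.1$. This choice does not depend on $\eta$, $\sigma$ or $\alpha$.

**Escape.** For $r\ge1$, consider the region $\mathcal D=\{(t,z):V(z)\ge r+S_t\}$. There $\|z\|^2\ge ce^{r+S_t}$. Since $S_t\ge\log(1+\eta t)$, we have $\eta_t\ge\eta e^{-S_t}$. Together with $\omega\ge c\|z\|^4$, this gives $\ell\le Ce^{-3r/2}/(\eta\sigma^2)$ on $\mathcal D$.

Hence, for $r$ large depending on $\eta$ and $\sigma$, the following hold on $\mathcal D$:

- $\|z\|^2\ge e^{S_t}$ and $|U-V|\le1$;
- the drift of $U(t,Z_t)$ is at least $\frac54\eta_t$;
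- its quadratic variation grows at rate $\eta_t^2\sigma^2\|A\nabla U\|^2\le\frac12\eta_t$.

The process $\exp(S_t-U(t,Z_t))$, stopped on leaving $\mathcal D$, is therefore a nonnegative supermartingale. It starts below $e^{1-V(Z_0)}$ and is at least $e^{-r-1}$ at an exit. The exit probability is thus at most
$$e^{r+2-V(Z_0)}\le e^{r+2}/(1+\|Z_0\|^2).$$
This bound is trivial if $(0,Z_0)\notin\mathcal D$, so the first claim follows.

For $\alpha=0$, the SDE is time-homogeneous and uniformly elliptic, so it leaves the ball of radius $n$ in finite time almost surely. By the strong Markov property, $\liminf\frac1t\log\|Z_t\|\ge\eta/2$ with probability at least $1-C_{\eta,\sigma}/n^2$. Let $n\to\infty$. ∎

## C ONE STEP OF SHGD

Let $\Gamma:\mathbb R_{\ge0}\to[0,1]$ be smooth, nondecreasing and equal to $1$ on $[1,\infty)$. Let $N\ge1$ bound its first three derivatives, and put $V=\Gamma(Q)$. Outside the unit ball, $V=1$ and $h=0$. Since $G=\beta\Gamma'(Q)Q$,
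$$|h|\le CG,\qquad\text{with $C$ independent of $\Gamma$.}\tag{13}$$
Let $\epsilon\le1$, and let $f$ be a $(1/40,25)$-regular planar game that equals $f_\epsilon$ near each point where $\nabla V\ne0$. By (5) and (9),
$$-\nabla V^\top\nabla\mathcal H=G-(a-\bar a)h+\mathcal O(N\epsilon),\qquad a=a(u/\epsilon).\tag{14}$$
Let $z^+$ be one step of (1) from $z$ with stepsize $\eta$. Define
$$s=\eta\sigma,\qquad\ell=\frac\epsilon{\eta\sigma^2},\qquad Y=\chi(u/\epsilon)h,\qquad U=V+\epsilon\ell Y.$$

**Lemma C.1.** There are absolute constants $\delta_0,C>0$ such that, for all $\delta\le\delta_0$ and all $z$:

1. If $\sigma\ge1$ and $s\le\delta$, then
$$\mathbb EV(z^+)-V(z)\ge\tfrac{s^2}2\operatorname{Tr}(A^2\nabla^2V)-CN(\delta s^2+\eta).$$
2. If $s\le\delta\epsilon$ and $\ell\le\delta$, then
$$\mathbb EU(z^+)-U(z)\ge\tfrac{s^2}2\operatorname{Tr}(A^2\nabla^2V)-CN\delta s^2.$$
3. If $\ell\le\delta$, the right side of item 2 is also a lower bound for the generator of (2) applied to $U$.

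*Proof.* We use the identity $\eta=\ell s^2/\epsilon$. In item 2 it gives $1/\sigma=\ell s/\epsilon\le\delta^2$. Thus $\eta\le s\le\delta$ in both items 1 and 2.

Suppose first that $\|z\|>4$. Since $\|\nabla\mathcal H\|\le625\|z\|$, we have $\|z-\eta\nabla\mathcal H\|\ge2$. Hence
$$\mathbb P(\|z^+\|\le1)\le\mathbb P(25s\|\xi\|\ge1)\le Cs^4.$$
Both left sides are then at least $-CNs^4$, while $\nabla^2V(z)=0$. This proves items 1 and 2 for such $z$.

Now let $\|z\|\le4$ and $\Delta=z^+-z$. Then
$$\mathbb E\Delta=-\eta\nabla\mathcal H=\mathcal O(\eta),\qquad\mathbb E\Delta\Delta^\top=s^2A^2+\mathcal O(\eta^2),\qquad\mathbb E\|\Delta\|^3=\mathcal O(s^3).$$
Taylor's theorem gives
$$\mathbb EV(z^+)-V(z)=-\eta\nabla V^\top\nabla\mathcal H+\tfrac{s^2}2\operatorname{Tr}(A^2\nabla^2V)+\mathcal O\big(N(\eta^2+s^3)\big),\tag{15}$$
which proves item 1.

For item 2, let a superscript $+$ denote evaluation at $z^+$, and write
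$$Y^+-Y=h(\chi^+-\chi)+\chi(h^+-h)+(\chi^+-\chi)(h^+-h).$$
The last two terms have expectation $\mathcal O(N(\eta+s^2/\epsilon))=\mathcal O(Ns^2/\epsilon)$. Where $h\ne0$ we have $(A^2)_{11}=1+a^2$, so Taylor's theorem and (8) give
$$\mathbb E\chi^+-\chi=\frac{s^2}{\epsilon^2}(a-\bar a)+\mathcal O\Big(\frac\eta\epsilon+\frac{\eta^2}{\epsilon^2}+\frac{s^3}{\epsilon^3}\Big)=\frac{s^2}{\epsilon^2}\big(a-\bar a+\mathcal O(\delta)\big).$$
Therefore
$$\epsilon\ell\,(\mathbb EY^+-Y)=\eta(a-\bar a)h+\mathcal O(\delta\eta|h|)+\mathcal O(N\delta s^2).$$
Add this to (15) and use (14). The terms $\eta(a-\bar a)h$ cancel. By (13), $\eta G$ absorbs $\mathcal O(\delta\eta|h|)$. The remaining errors $\eta\epsilon$, $\eta^2$ and $s^3$ are each at most $\delta s^2$.

For item 3, Itô's formula gives the same expansions without the terms in $\eta^2$ and $s^3$, and every term vanishes outside the unit ball. No condition on $s$ is then used. ∎

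## D NON-CONVERGENCE OF SHGD

*Proof of Theorem 3.5.* Let $\delta=\delta_0$. By (10) and (11) with $\mu=1/40$, we may assume that $\sigma=2/\delta^2$. The ellipse is $\{Q=1/2\}$, and the first claim follows from (4).

**The game.** Let $\epsilon_j=2^{-j}$ and
$$r_j(z)=j(j+1)\Big(Q(z)-\frac12-\frac1{j+1}\Big).$$
The rings $\{0<r_j<1\}$ are disjoint and approach the ellipse from outside. Choose a smooth $\zeta:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Define
$$f=\tfrac12z^\top\mathbf A_0z+\sum_{j\ge j_0}\epsilon_j^2\,\psi(u/\epsilon_j)\,\zeta(r_j).$$
On ring $j$,
$$\nabla^2f=\mathbf A\big(a_0+\zeta(r_j)(a-a_0)\big)+\mathcal O(j^4\epsilon_j).$$
The $j$-th summand and its gradient are $\mathcal O(\epsilon_j)$, and its support is at distance at least $c/j$ from the ellipse. Hence $f$ is also twice differentiable on the ellipse, with Hessian $\mathbf A_0$. For large $j_0$, Lemma 3.3 shows that $f$ is $(1/40,25)$-regular.

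**The barriers.** Let $\Gamma_0$ be smooth and nondecreasing, equal to $0$ below $1/3$ and to $1$ above $2/3$. Put $V_j=\Gamma_0(r_j)$, so that $V_{j+1}\ge V_j$. Appendix C applies to $V_j$ with $\epsilon=\epsilon_j$ and $N=Cj^6$. Call the corresponding corrector $Y_j$; it satisfies $|Y_j|\le Cj^6$.

Let $j(k)$ be the smallest $j$ with $\epsilon_j\le\delta\eta_k\sigma^2$. It is nondecreasing in $k$, and $j(0)\to\infty$ as $\eta\to0$. With $\epsilon=\epsilon_{j(k)}$, step $k$ has $\ell\le\delta$ and $s<2\epsilon/(\delta\sigma)=\delta\epsilon$. Set
$$\theta_k=\frac{\epsilon_{j(k)}^2}{\eta_k\sigma^2},\qquad X_k=V_{j(k)}(z_k)+\theta_kY_{j(k)}(z_k).$$
Lemma C.1(2) and the monotonicity of $V_j$ in $j$ give $\mathbb E[X_{k+1}\mid z_0,\dots,z_k]\ge X_k-e_k$, where
$$e_k=C\eta_k^2j(k)^6+\|\theta_{k+1}Y_{j(k+1)}-\theta_kY_{j(k)}\|_\infty.$$
While $j(k)=j$, the weights $\theta_k$ increase and stay below $\epsilon_j$. Hence $\sum e_k\le E$ and $X_k\le1+E$, where
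$$E=C\sum_k\eta_k^2\log^6(1/\eta_k)+C\sum_{j\ge j(0)}j^62^{-j}.$$
Choose $p\in(1/\alpha,2)$. The first sum is at most $C_p\sum\eta_k^p\le C_{p,\alpha}\,\eta^{p-1}$, so $E\to0$ as $\eta\to0$.

Let $T$ be the first $k$ with $Q(z_k)\le1/2$. Then $X_T=0$ if $T<\infty$, and $X_0=1$ for small $\eta$. Optional stopping gives
$$1-E\le\mathbb EX_{T\wedge n}\le(1+E)\,\mathbb P(T>n).$$
Letting $n\to\infty$ yields $\mathbb P(T=\infty)\ge(1-E)/(1+E)$. ∎

## E PROOFS OF THE LOWER BOUNDS

### E.1 The Game and the Constants

Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$. Define
$$g=\tfrac12z^\top\mathbf A_0z+\epsilon^2\psi(u/\epsilon)\zeta(z).$$
Its Hessian is $\mathbf A(a_0+\zeta(a-a_0))+\mathcal O(\epsilon)$, so $g$ is smooth and $(1/40,25)$-regular for small $\epsilon$. Its third derivatives are $\mathcal O(1/\epsilon)$ and vanish for $\|z\|\ge3$. Since
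$$\nabla^2\mathcal H_g=(\nabla^2g)^2+\sum_i\partial_ig\,\nabla^2\partial_ig,$$
we have $\|\nabla^2\mathcal H_g\|\le C_1/\epsilon$ for an absolute constant $C_1$.

Fix $\Gamma$ as in Appendix C with $\Gamma(q)=q$ for $q\le1/2$. There are absolute constants $M\ge1$ and $\nu=1/(3200M)$ such that
$$\tfrac12\operatorname{Tr}(A^2\nabla^2V)\ge M(4\nu-V).\tag{16}$$
Indeed, where $Q\le1/2$ we have $\nabla^2V\succeq2I$, so the left side is at least $\|A\|_F^2\ge1/800$. Elsewhere $V\ge1/2$ and the left side is bounded.

Fix $\delta\le\delta_0$ so small that $CN\delta\le M\nu$ in Lemma C.1, $M\delta^2\le1$ and $\delta\|Y\|_\infty\le\nu$. Then set
$$D=1600\max\{C_1,\delta^{-3}\},\qquad\epsilon=D/\Lambda.$$
If $\Lambda_0$ is large, the game (10) belongs to $\mathcal G_d(\mu,\mathcal L_{\mathcal T})$ for every $R$.

It suffices to bound $\mathbb EV$ from below for the planar dynamics with parameters (11). To see this, let $X=\frac1d\sum_iV(z^i/R)\in[0,1]$. By (4) and $V\le C\|z\|^2$,
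$$\mathcal H_f\ge c\,d\mu^2R^2X,\qquad\mathbb P(X\ge b/2)\ge\mathbb EX-b/2\quad\text{for all }b>0.\tag{17}$$

### E.2 Constant Stepsizes

*Proof of Theorem 4.1.* Take $R^2=\delta\eta\sigma^2/\epsilon$, so that $\mu^2R^2=(\delta/D)\,\sigma^2\eta\mathcal L_{\mathcal T}$. The planar dynamics has $\ell=\delta$. If $\eta\le1/\mathcal L_{\mathcal T}$, then $\hat\eta\le1600/\Lambda\le\delta^3\epsilon$, and so $s^2=\hat\eta\epsilon/\delta\le\delta^2\epsilon^2$.

Lemma C.1(2), (16) and $|U-V|\le\nu$ give, for the planar iterates,
$$\mathbb EU(z_{k+1})\ge\mathbb EU(z_k)+Ms^2\big(2\nu-\mathbb EU(z_k)\big).$$
Since $0<Ms^2\le1$, we obtain $\liminf\mathbb EU(z_k)\ge2\nu$, and hence $\liminf\mathbb EV(z_k)\ge\nu$. For the SDE, Lemma C.1(3) gives $\frac d{dt}\mathbb EU\ge Ms^2(2\nu-\mathbb EU)$ for every $\eta$, with the same conclusion. Apply (17) with $b=\nu$. ∎

### E.3 Schedulers

Choose $R$ so that $\hat\sigma^2=D'K\epsilon$, where the absolute constant $D'\ge1$ is fixed last. Then
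$$\mu^2R^2=\frac{\sigma^2\Lambda}{1600DD'K}.$$
The hypothesis on the starting point gives $V=1$ initially in each block. By (17), it remains to show that $\mathbb EV\ge c$ at time $K$. We work with the planar dynamics and drop the hats, so that $K\epsilon/\sigma^2=1/D'$.

*Proof of Theorem 4.2(1).* **A time-dependent corrector.** On the circle, let $\mathcal A\phi=\frac12(1+a^2)\phi''$. Let $p_\tau$ be the smooth solution of $\partial_\tau p=\mathcal Ap$ with $p_0=a-\bar a$.

The operator $\mathcal A$ is symmetric for the weight $1/(1+a^2)$, with Dirichlet form $\frac12\int(\phi')^2$. By the Poincaré inequality, solutions with weighted mean zero decay exponentially in $L^2$. This applies to both $p_\tau$ and $\mathcal Ap_\tau$, and so it controls $p_\tau$ and $p_\tau''$ in $L^2$. Consequently, for an absolute $\lambda>0$,
$$\|p_\tau\|_\infty+\|p_\tau'\|_\infty\le Ce^{-\lambda\tau}.$$

Let $s_t=\eta_t\sigma$ and $\tau_t=\epsilon^{-2}\int_0^ts_r^2\,dr$. Define
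$$\chi_t=-\int_t^K\eta_r\,p_{\tau_r-\tau_t}\,dr,\qquad b_t=\int_t^K\eta_r\,e^{-\lambda(\tau_r-\tau_t)}\,dr.$$
Then $\chi_K=0$, $|\chi_t|+|\chi_t'|\le Cb_t$, and
$$\partial_t\chi_t+\dot\tau_t\,\mathcal A\chi_t=\eta_t(a-\bar a).$$
Apply Itô's formula to $V+\chi_t(u/\epsilon)h$. The last identity cancels the oscillating term in (14). By (16) and $G\ge0$, the drift is at least
$$Ms_t^2(4\nu-V)-C\epsilon\eta_t-Cb_t(\eta_t+s_t^2)/\epsilon.\tag{18}$$

**The errors.** We have $\eta_t=(\epsilon/\sigma)\sqrt{\dot\tau_t}$ and
$$\int_t^K\dot\tau_r\,e^{-\lambda(\tau_r-\tau_t)}\,dr\le\frac1\lambda,\qquad\int_0^r\dot\tau_t\,e^{-\lambda(\tau_r-\tau_t)}\,dt\le\frac1\lambda.$$
For every $t_0\in[0,K]$, these give
$$b_{t_0}\le\frac{C\epsilon\sqrt K}\sigma,\qquad\int_{t_0}^K\frac{b_t\eta_t}\epsilon\,dt\le\frac{CK\epsilon}{\sigma^2},\qquad\int_{t_0}^K\frac{b_ts_t^2}\epsilon\,dt\le C\epsilon\int_{t_0}^K\eta_t\,dt.$$
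The first bound is Cauchy–Schwarz. The second uses $2\sqrt{\dot\tau_t\dot\tau_r}\le\dot\tau_t+\dot\tau_r$ and Fubini's theorem, and the third uses Fubini's theorem alone. Young's inequality also gives $C\epsilon\eta_t\le2M\nu s_t^2+C'\epsilon^2/\sigma^2$.

**Conclusion.** The function $m_t=\mathbb EV(Z_t)$ is continuous, with $m_0=1$. If $m_K<2\nu$, let $t_0$ be the last time at which $m_t=2\nu$. On $[t_0,K]$, the first term of (18) has expectation at least $2M\nu s_t^2$. Integrating over this interval gives
$$m_K\ge2\nu-\frac{C\epsilon\sqrt K}\sigma-\frac{CK\epsilon}{\sigma^2}\ge2\nu-\frac C{\sqrt{D'}}.$$
For large $D'$, we have $m_K\ge\nu$ in all cases. ∎

*Proof of Theorem 4.2(2).* Since $K\ge\Lambda^3$, we have $\epsilon^2\sigma^2=D'K\epsilon^3\ge D'$. In particular $\sigma\ge1$. Put $s_k=\eta_k\sigma$, $m_k=\mathbb EV(z_k)$ and $n_k=\mathbb EY(z_k)$, so that $|n_k|\le C$.

**Large steps.** Suppose that $s_k>\delta$. Given $z_k$, the coordinate $u_{k+1}$ is a constant plus a centered variable of variance at least $(\delta/40)^2$. By Assumption 3.1, its conditional moments satisfy $\mathbb Eu_{k+1}^4\le24(\mathbb Eu_{k+1}^2)^2$. The Paley–Zygmund inequality then gives
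$$\mathbb P(u_{k+1}^2\ge\delta^2/3200)\ge1/96.$$
Hence $m_{k+1}\ge2\nu_1$ for an absolute constant $\nu_1\in(0,\nu]$.

**Other steps.** Let $\ell_0\le\delta$ be a constant to be chosen. Steps with $s_k\le\delta$ are of three kinds.

- If $s_k>\delta\epsilon$, set $\theta_k=0$ and use Lemma C.1(1). Its error satisfies $CN\eta_k\le CNs_k^2/(\delta\epsilon\sigma)\le M\nu s_k^2$ for large $D'$.
- If $s_k\le\delta\epsilon$ and $\eta_k\sigma^2\ge\epsilon/\ell_0$, set $\theta_k=\epsilon^2/(\eta_k\sigma^2)$ and use Lemma C.1(2).
- Otherwise, set $\theta_k=0$ and use Lemma C.1(1), with $\eta_k<\epsilon/(\ell_0\sigma^2)$.

In all three cases, (16) yields
$$m_{k+1}-m_k+\theta_k(n_{k+1}-n_k)\ge Ms_k^2(2\nu-m_k)-\frac{C\epsilon}{\ell_0\sigma^2}.\tag{19}$$

As a function of $\eta_k$, the weight $\theta_k$ is monotone on one interval, zero elsewhere, and at most $\ell_0\epsilon$. Along at most $\Lambda$ monotone blocks, its total variation is therefore at most $3\Lambda\ell_0\epsilon=3D\ell_0$. Summation by parts gives
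$$\Big|\sum_k\theta_k(n_{k+1}-n_k)\Big|\le CD\ell_0$$
over any range of consecutive indices.

**Conclusion.** Let $j\le K$ be the last index with $m_j\ge2\nu_1$. It exists because $m_0=1$, and we are done if $j=K$. Otherwise none of the steps $j,\dots,K-1$ is large.

Since $Ms_j^2\le1$, we have $m_j+Ms_j^2(2\nu-m_j)\ge2\nu_1$. For $k>j$, the first term on the right of (19) is nonnegative. Summing (19) gives
$$m_K\ge2\nu_1-CD\ell_0-\frac C{\ell_0D'}.$$
Choosing first $\ell_0$ small and then $D'$ large yields $m_K\ge\nu_1$. ∎

## F PROOF OF THE COMPARISONS

*Proof of Proposition 5.1.* Items 1, 3 and 4 follow from Itô's formula and Grönwall's inequality.

1. We have $z^\top(I-\rho\nabla F)F\ge(\mu-|\rho|L^2)\|z\|^2\ge\frac\mu2\|z\|^2$ and $\|\mathbf M\|_F^2\le9d/2$. Hence
$$\tfrac d{dt}\mathbb E\|Z_t\|^2\le-\eta\mu\,\mathbb E\|Z_t\|^2+\tfrac92d\eta^2\sigma^2.$$

2. With $T=\eta L^2\sigma^2/2$, the law with density proportional to $e^{-\mathcal H/T}$ is invariant. Jensen's inequality and (4) give
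$$\frac{\mathbb E\mathcal H}{2T}\le\log\frac{\int e^{-\mathcal H/(2T)}}{\int e^{-\mathcal H/T}}\le d\log\frac{2L^2}{\mu^2}.$$

3. Let $\Phi=g_1+g_2$, normalized so that $\Phi(0)=0$. Then $\mu I\preceq\nabla^2\Phi\preceq LI$ and $\mu\Phi\le\mathcal H=\frac12\|\nabla\Phi\|^2\le L\Phi$. The drift of $\Phi(Z_t)$ is
$$-\eta\nabla\Phi^\top\nabla^2\Phi\,\nabla\Phi+\tfrac12\eta^2\sigma^2\operatorname{Tr}\big((\nabla^2\Phi)^3\big)\le-2\eta\mu^2\Phi+d\eta^2\sigma^2L^3.$$

4. The vectors $\nabla F(z)z$ and $F(z)$ have norm at most $L\|z\|$ and component at least $\mu\|z\|$ along $z$. Their inner product, which is $z^\top\nabla\mathcal H$, is therefore at least $(2\mu^2-L^2)\|z\|^2$. Hence
$$\tfrac d{dt}\mathbb E\|Z_t\|^2\le-2\eta(2\mu^2-L^2)\,\mathbb E\|Z_t\|^2+2d\eta^2\sigma^2L^2.\qquad∎$$
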